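# Is a source condition necessary? Lower bounds for spectral regularization in nonidentified linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a nonidentified linear inverse problem with squared noise level $\delta_n$, a source condition of order $\beta\le2$ gives the Tikhonov estimator the squared error $\delta_n^{\beta/(\beta+1)}$. We determine how far this exponent can be improved at a fixed model whose noise along the null space is nondegenerate. If $\beta<2$ is the exact source order and the noise satisfies a centering condition, then Tikhonov, iterated Tikhonov, Landweber, and partial least squares cannot exceed the exponent $2\beta/(\beta+2)$, even with oracle tuning. Under moment and smoothness restrictions, this applies to functional IV regression with an irrelevant instrument direction. It also applies to kernel nonparametric IV regression with endogeneity in the null space, at least as many instruments as regressors, and no oversmoothing. In the first application, for $\beta<1$, a class of filters that includes spectral cut-off cannot exceed the exponent $\beta$. Both ceilings are attained in an example where restoring completeness in one direction makes the Tikhonov rate nearly parametric.

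**Keywords:** completeness, source condition, converse theorems, saturation, partial least squares, nonparametric IV regression.

**JEL Classifications:** C14, C26

## 1 Introduction

Nonparametric and functional IV regressions lead to an equation

$$K\varphi=r$$

in which both the operator $K$ and the function $r$ must be estimated. Without completeness, $K$ has a null space, and the data determine only the projection $\varphi_1$ of $\varphi$ on its orthogonal complement. Babii and Florens (2024), henceforth BF, call $\varphi_1$ the best approximation and prove that spectral regularization recovers it. When the operator and the residual have squared error $\delta_n$, and $\varphi_1$ satisfies a source condition of order $\beta\le2$, their rate for the squared error is $\delta_n^{\beta/(\beta+1)}$.

This bound does not depend on whether $K$ is injective, which suggests that the null space is harmless. But it is an upper bound that allows the noise to lie in the least favorable directions. A particular model may admit a much faster rate, or a polynomial rate with no power-type source condition at all. We ask how much of this room for improvement survives when completeness fails.

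The answer is governed by the statistic behind the chi-squared limit in BF's Theorem 4.1. Suppose that it is nondegenerate and that $\beta$ is the exact source order. Under the further noise conditions of Section 3, the exponents of $\delta_n$ compare as follows.

| Estimator | Upper bound in BF | Ceiling at each such model |
|---|---|---|
| Tikhonov, iterated Tikhonov, Landweber ($\beta<2$) | $\beta/(\beta+1)$ | $2\beta/(\beta+2)$ |
| Partial least squares ($\beta<2$) | not covered | $2\beta/(\beta+2)$ |
| Spectral cut-off and related filters ($\beta<1$) | $\beta/(\beta+1)$ | $\beta$ |

The ceilings hold even if the filter is chosen with knowledge of the sample and of $\varphi_1$. Tikhonov attains the first, and spectral cut-off the second, in an explicit example. There, Landweber iteration is polynomially slower than spectral cut-off although both have infinite qualification. We also prove the corresponding converse theorems: convergence at these rates *implies* the source condition of every smaller order.

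The mechanism is as follows. Sampling error turns the null space into spurious eigenvalues of $\hat K^*\hat K$ of order $\delta_n$. A consistent filter must suppress them, and so it also suppresses the true eigenvalues below $\delta_n$. A Tikhonov-like filter with parameter $\alpha$ suppresses them only by the factor $\delta_n/\alpha$, which must be balanced against the bias $\alpha^{\beta/2}$. Most of the proof consists in showing that no tuning can make these errors cancel.

**Contribution and related literature.** Three lines of work are relevant. The first gives upper bounds without completeness; see Florens, Johannes, and Van Bellegem (2011), BF, and Bennett et al. (2023). Minimax lower bounds appear in Hall and Horowitz (2005), Chen and Reiss (2011), and Meunier et al. (2024). They concern all estimators at the worst model of a class. Ours concern a class of estimators at every model satisfying the assumptions, including the most favorable one.

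The second is the converse theory of regularization. Neubauer (1997) characterizes Tikhonov rates by the decay of the spectral tail of the solution. Hohage and Weidling (2017) treat general filters under worst-case or white noise. These are the closest results, and we use the same tail function. Their operator is known, so its null space plays no role, and their lower bounds come from noise in the identified directions. We need no noise in those directions. To our knowledge, converse theorems driven by the estimation of a non-injective operator, and the two ceilings, are new.

The third concerns irrelevant instruments in finite dimensions. Phillips (1989) shows that IV estimators of unidentified coefficients have random limits, and Bekker (1994) analyzes the bias caused by many instruments. These two effects supply the nondegeneracy in our two applications.

Section 2 describes the noise in the null space. Section 3 states the bounds and applies them to BF's two regressions. Section 4 gives the example, and Section 5 concludes. Proofs are in the Appendix.

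## 2 Identification and Noise

Let $K:\mathcal E\to\mathcal H$ be a compact operator between real separable Hilbert spaces. Let $r=K\varphi$, and let $\varphi_1$ be the projection of $\varphi$ on $\mathcal N(K)^\perp$. The model is fixed as $n\to\infty$. Given estimators $(\hat K,\hat r)$, with $\hat K$ compact, put

$$T=K^*K,\qquad \hat T=\hat K^*\hat K,\qquad \hat u=\hat r-\hat K\varphi_1 .$$

The regularity of $\varphi_1$ is measured by its spectral tail and a smoothed version of it:

$$b(t)=\|\mathbb 1_{[0,t]}(T)\varphi_1\|,\qquad D(t)=\|(I+T/t)^{-1/2}\varphi_1\| .$$

Both tend to zero as $t\to0$. BF's source condition $\varphi_1\in\mathcal R(T^{\beta/2})$ implies $b^2(t)=O(t^\beta)$, which in turn implies the source condition of every order below $\beta$. We call $\beta$ the *exact source order* if $b^2(t)\asymp t^\beta$ as $t\to0$.

**Assumption 2.1.** *$\|\hat u\|^2+\|\hat K-K\|^2=O_P(\delta_n)$ for a deterministic sequence $\delta_n\to0$ with $\inf_n\delta_{n+1}/\delta_n>0$.*

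This is essentially BF's Assumption 3.2 with a common rate. The next assumption says that completeness fails and that the failure leaves a trace in the noise.

**Assumption 2.2.** *There is a unit vector $\mu\in\mathcal N(K)$ such that*

*(i) $m_n=(\delta_nI+T)^{-1}K^*\hat K\mu$ satisfies $\|m_n\|=o_P(1)$;*

*(ii) $\chi_n=\langle\hat u,(\delta_nI+KK^*)^{-1}\hat K\mu\rangle$ satisfies $1/\chi_n=O_P(1)$.*

Part (i) prevents $\hat K\mu$ from concentrating on the singular values of $K$ of order $\delta_n^{1/2}$. In part (ii), $\chi_n$ is the leading null-space term in the proof of BF's Theorem 4.1, evaluated at $\alpha_n=\delta_n$. Section 3.3 gives primitive conditions for both parts.

## 3 Lower Bounds

We consider estimators

$$\hat\varphi=g(\hat T)\hat K^*\hat r,$$

where $g$ is bounded on bounded sets. The filter $g$ may depend on $n$, on the data, and on the unknown model.

**Definition 3.1.** *Fix $L\ge2$. The estimator is* ordered *if $g\ge0$ and*

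$$\min\{g(\lambda),1/\lambda'\}\le L\,g(\lambda')\qquad\text{for all }0\le\lambda<\lambda' .\tag{1}$$

*It is* ridge-type *if, for some possibly random $\alpha>0$,*

$$\frac1{\alpha+\lambda}\le g(\lambda)\le\frac1\alpha\quad\text{on }[0,\alpha],\qquad \|\hat r-\hat K\hat\varphi\|\le\|2\alpha(2\alpha I+\hat K\hat K^*)^{-1}\hat r\| .\tag{2}$$

An ordered filter cannot discard an eigenvalue while keeping a smaller one. A ridge-type filter resembles Tikhonov's near zero and fits the data at least as well as Tikhonov with parameter $2\alpha$.

Tikhonov, iterated Tikhonov, and Landweber estimators belong to both classes, for any number of iterations. Spectral cut-off is ordered. Partial least squares, that is, conjugate gradients on the normal equations, is ridge-type under any stopping rule; see Babii, Carrasco, and Tsafack (2024) for its use in functional regression. Appendix A.1 verifies these claims.

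### 3.1 The Barrier at the Noise Level

For ordered filters we need one more condition, which holds when $\hat K$ is an average of i.i.d. square-integrable rank-one operators and $\delta_n=1/n$.

**Assumption 3.1.** *$\|(\hat K-K)x_n\|^2=o_P(\delta_n)$ for every deterministic sequence $x_n$ tending weakly to zero.*

Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$, and let $\omega^2(t)/t^\rho$ be nonincreasing for some $\rho\in(0,1)$. Examples are $\omega^2(t)=t^\beta$ with $\beta<1$, and $\omega^2(t)=\log^{-\beta}(1/t)$ near zero with any $\beta>0$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose either that $\hat\varphi$ is ridge-type, or that it is ordered and Assumption 3.1 holds.*

*(i) If $\|\hat\varphi-\varphi_1\|=O_P(\omega(\delta_n))$, then $b(t)=O(\omega(t))$.*

*(ii) If $b(t)\asymp\omega(t)$ as $t\to0$, then $\omega(\delta_n)/\|\hat\varphi-\varphi_1\|=O_P(1)$.*

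Under these assumptions, a rate polynomial in $\delta_n$ requires a power-type source condition. An exact source order $\beta<1$ limits the squared error to $\delta_n^\beta$. A logarithmic tail forces a logarithmic rate, as in BF's bound for the severely ill-posed case.

### 3.2 Saturation of Ridge-type Estimators

A stronger bound holds for ridge-type estimators, provided that the noise does not systematically offset their shrinkage.

**Assumption 3.2.** *There are $c_0,C_0>0$ such that, for all large $n$ and all deterministic $x$ with $\|x\|\le1$ and $\|Kx\|^4\le\delta_n$,*

$$\Pr\Big(\langle\hat u,Kx\rangle\le C_0\{\delta_n+D(\delta_n)\|Tx\|\}\Big)\ge c_0 .$$

This centering condition holds with $c_0=1/2$ if $\hat u$ is symmetrically distributed. In the applications it follows from fourth moments.

**Theorem 3.2.** *Let Assumptions 2.1, 2.2, and 3.2 hold, let $\hat\varphi$ be ridge-type, and let $\beta\in(0,2)$.*

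*(i) If $\|\hat\varphi-\varphi_1\|^2=O_P\big(\delta_n^{2\beta/(\beta+2)}\big)$, then $b^2(t)=O(t^\beta)$.*

*(ii) If $\beta$ is the exact source order, then for some $c>0$*

$$\liminf_{n\to\infty}\Pr\Big(\|\hat\varphi-\varphi_1\|^2\ge c\,\delta_n^{2\beta/(\beta+2)}\Big)>0 .$$

Part (ii) also bounds the mean squared error from below. Classical saturation comes from the shape of the filter above $\alpha$ and is removed by iterating. This saturation comes from $g(0)>0$, and iterating does not remove it.

The bound is attained whenever the noise in the identified directions is small enough.

**Proposition 3.1.** *Let Assumption 2.1 hold and $b^2(t)=O(t^\beta)$ with $\beta\in(0,2)$. Let $\alpha_n\ge\delta_n^{2/(\beta+2)}$ be deterministic and satisfy $\|(\alpha_nI+T)^{-1}K^*\hat u\|^2=O_P(\alpha_n^\beta)$. Then the Tikhonov estimator with parameter $\alpha_n$ satisfies $\|\hat\varphi-\varphi_1\|^2=O_P(\alpha_n^\beta)$.*

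### 3.3 Applications

#### 3.3.1 Functional IV Regression

Let $Y=\langle Z,\varphi\rangle+U$ with $\mathbb E[UW]=0$, where $Z\in\mathcal E$ and $W\in\mathcal H$. Here $K\phi=\mathbb E[\langle Z,\phi\rangle W]$ and $r=\mathbb E[YW]$, and $(\hat K,\hat r)$ are the corresponding means over an i.i.d. sample. Put $V=Y-\langle Z,\varphi_1\rangle$. Let $Z^0$ and $W^0$ be the projections of $Z$ on $\mathcal N(K)$ and of $W$ on $\mathcal N(K^*)$.

**Corollary 3.1.** *Suppose that $\mathbb E[(V^2+\|Z\|^2)\|W\|^2]<\infty$ and*

$$\Pr(V\ne0,\ Z^0\ne0,\ W^0\ne0)>0.\tag{3}$$

*(i) The conclusions of Theorem 3.1 hold with $\delta_n=1/n$ for both classes of estimators.*

*(ii) If also $\mathbb E\|VW\|^4<\infty$, so do those of Theorem 3.2.*

*(iii) Suppose further that $\beta\in(0,2)$ and $W-W^0=(KK^*)^{\beta/4}\tilde W$ with $\mathbb E\|V\tilde W\|^2<\infty$. Then some ridge-type estimator has squared error $O_P(n^{-2\beta/(\beta+2)})$ if and only if $b^2(t)=O(t^\beta)$.*

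One unidentified direction and one irrelevant instrument direction suffice for (3). The requirement $W^0\ne0$ is BF's Assumption 4.1(iii). Range conditions on the instrument like the one in (iii) appear in Florens and Van Bellegem (2015) and in BF's Assumption 4.2.

#### 3.3.2 Nonparametric IV Regression

Let $Y=\varphi(Z)+U$ with $\mathbb E[U|W]=0$, where $(Z,W)\in[0,1]^p\times[0,1]^q$ has density $f$. On the Lebesgue $L_2$ spaces, let $(K\phi)(w)=\int\phi(z)f(z,w)\,\mathrm dz$. For an i.i.d. sample, BF's kernel estimators are

$$\hat r=\frac1n\sum_{i=1}^nY_i\kappa^w_i,\qquad \hat K\phi=\frac1n\sum_{i=1}^n\langle\kappa_i^z,\phi\rangle\kappa^w_i,$$

where $\kappa^w_i=h^{-q}k_w((W_i-\cdot)/h)$ and $\kappa_i^z=h^{-p}k_z((Z_i-\cdot)/h)$.

**Assumption 3.3.** *(i) $p\le q$, and $f$, extended by zero, is $s$-Hölder on $\mathbf R^{p+q}$. (ii) $\mathbb E[Y^4|W]$ is bounded and $\varphi_1\in L_4$. (iii) The kernels are bounded, symmetric, and supported in $[-1,1]^p$ and $[-1,1]^q$. They integrate to one and have vanishing moments of orders $1,\dots,\lfloor s\rfloor$. (iv) $h\asymp n^{-\nu}$ with $1/(2s+q)\le\nu<1/q$. (v) $\mathbb E[(Y-\varphi_1(Z))\mu(Z)]\ne0$ for some $\mu\in\mathcal N(K)$.*

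Part (iv) includes the bandwidth that minimizes BF's residual rate. Part (v) says that the regressor is endogenous in an unidentified direction. Nothing is assumed about $\mathcal N(K^*)$.

**Corollary 3.2.** *Let Assumption 3.3 hold and put $\delta_n=1/(nh^q)$.*

*(i) The conclusions of Theorems 3.1 and 3.2 hold for all ridge-type estimators.*

*(ii) If $b^2(t)=O(t^\beta)$ with $\beta\in(0,2)$, a suitably tuned Tikhonov estimator satisfies*

$$\|\hat\varphi-\varphi_1\|^2=O_P\Big(\delta_n^{\frac{2\beta}{\beta+2}}+n^{-\frac{\beta}{\beta+1+p/(2s+p)}}\Big).$$

Both terms are polynomially smaller than $\delta_n^{\beta/(\beta+1)}$, so BF's rate can be improved at every such model. If $\beta$ is the exact source order and the first term dominates, part (i) shows that no ridge-type estimator improves it further. The first term dominates for every $\beta\in(0,2)$ when $\nu q\ge1/2$, and in particular when $q\ge2s$.

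Every exact order occurs under Assumption 3.3. Start from a smooth product density whose factors are constant and positive on two balls. Add a small multiple of $\sum_{j\ge1}2^{-j}\phi_j(z)\psi_j(w)$, where $(\phi_j)_{j\ge0}$ and $(\psi_j)_{j\geq 1}$ are rescaled smooth bumps with mean zero, unit norm, and disjoint supports of diameter $\asymp(1+j)^{-2}$ in these balls. Then take $Y=\sum_{j\ge1}2^{-\beta j}\phi_j(Z)+\phi_0(Z)$.

## 4 Completeness in One Direction

The following stratified regression attains both ceilings and shows that completeness can remove them.

Let $(e_j)_{j\ge-1}$ be an orthonormal basis of $\mathcal H$, and let $\mathcal E$ be the closed span of $(e_j)_{j\ge0}$. Draw a stratum $J\ge0$ with probabilities $p_j\propto(1+j)^{-2}$. Independently, draw three independent symmetric signs $X,X',U$. For a fixed $\theta\in\mathbf R$, set

$$(Z,W)=\begin{cases}\big((\theta X+U)e_0,\ \ Xe_0+X'e_{-1}\big),&J=0,\\ \big(Xe_J,\ \ 2^{-J}p_J^{-1}Xe_J\big),&J\ge1.\end{cases}$$

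Let $Y=\langle Z,\varphi\rangle+U$ with $\varphi=\sum_{j\ge1}c_je_j$.

All variables are bounded. We have $Ke_0=p_0\theta e_0$ and $Ke_j=2^{-j}e_j$ for $j\ge1$, so the model is complete exactly when $\theta\ne0$. For every $\theta$, we have $\varphi_1=\varphi$ and $W^0\neq0$, and the tail $b$ is the same.

**Theorem 4.1.** *In this model the squared error has the rates below. In the two columns with $\theta=0$, some estimator in the class is $O_P$ of the entry and none is $o_P$ of it. The last column gives $O_P$ bounds for a suitably tuned Tikhonov estimator.*

| Coefficients | $\theta=0$, ridge-type | $\theta=0$, ordered | $\theta\ne0$, Tikhonov |
|---|---|---|---|
| $c_j=2^{-\beta j}$, $0<\beta<1$ | $n^{-2\beta/(\beta+2)}$ | $n^{-\beta}$ | $n^{-1}\log^3n$ |
| $c_j=j^{-(\beta+1)/2}$, $\beta>0$ | $\log^{-\beta}n$ | $\log^{-\beta}n$ | $n^{-\beta/(\beta+3)}$ |

Thus a first stage that vanishes in a single stratum can turn a polynomial rate into a logarithmic one. This happens although $\varphi$ has no component in the null space.

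## 5 Conclusion

Completeness is not needed to estimate the best approximation consistently. However, when its failure produces nondegenerate noise, and under the regularity conditions above, a source condition becomes necessary for polynomial rates. BF's exponent $\beta/(\beta+1)$ can then be raised at most to $2\beta/(\beta+2)$ by ridge-type methods ($\beta<2$), and at most to $\beta$ by ordered filters ($\beta<1$).

These are bounds for filters applied to a given pair $(\hat K,\hat r)$. They do not restrict procedures that first reweight the instruments or jackknife the normal equations. For nonparametric IV regression with a shrinking bandwidth, we make no claim about spectral cut-off, oversmoothing, or the case $p>q$.

# APPENDIX

## A.1 Regularization Schemes

Put $\pi(\lambda)=1-\lambda g(\lambda)$.

**Tikhonov and Landweber.** For $k$ Tikhonov steps with parameter $k\alpha$, we have $\pi(\lambda)=(1+\lambda/(k\alpha))^{-k}$. For $k$ Landweber steps of length $1/(k\alpha)\le\|\hat K\|^{-2}$, we may take $\pi(\lambda)=(1-\lambda/(k\alpha))_+^k$. In both cases

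$$(1-\lambda/\alpha)_+\le\pi(\lambda)\le(1+\lambda/\alpha)^{-1}\qquad\text{for all }\lambda\ge0.$$

This gives (2). It also gives (1), because $g(\lambda)\le1/\alpha$ and $g(\lambda')\ge\frac12\min\{1/\alpha,1/\lambda'\}$.

**Spectral cut-off.** If $g(\lambda)>0$ and $\lambda'>\lambda$, then $g(\lambda')=1/\lambda'$. Hence (1) holds.

**Partial least squares.** Let $\sigma$ be the spectral measure of $\hat r$ for $\hat K\hat K^*$. At any step $k\ge1$ up to termination, $\pi$ minimizes $\int\pi^2\mathrm d\sigma$ over polynomials of degree at most $k$ with $\pi(0)=1$. It is therefore orthogonal in $L_2(\lambda\,\mathrm d\sigma)$ to all polynomials of lower degree. Hence $\pi(\lambda)=\prod_i(1-\lambda/\lambda_i)$ with $0<\lambda_1<\dots<\lambda_k$.

Put $1/\alpha=\sum_i1/\lambda_i$, so that $\alpha\le\lambda_1$. On $[0,\lambda_1]$ we have $1-\lambda/\alpha\le\pi(\lambda)\le\exp(-\lambda/\alpha)$, which gives the first part of (2).

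For the second part we follow Nemirovskii (1986). Let $\pi_1=\pi/(1-\lambda/\lambda_1)$. Orthogonality gives $\int\pi^2\mathrm d\sigma=\int\pi\pi_1\mathrm d\sigma$. The product $\pi\pi_1$ is nonpositive above $\lambda_1$. Below $\lambda_1$ it is at most $\exp(-\lambda/\alpha)\le(1+\lambda/(2\alpha))^{-2}$.

## A.2 Proofs of Main Results

Write $\delta=\delta_n$ and $\Delta=\|\hat\varphi-\varphi_1\|$, and rescale:

$$A=\frac{\hat K}{\sqrt\delta},\qquad A_0=\frac K{\sqrt\delta},\qquad G=A-A_0,\qquad \xi=\frac{\hat u}{\sqrt\delta},\qquad y=\frac{\hat r}{\sqrt\delta}=A\varphi_1+\xi .$$

With $\tilde g(\lambda)=\delta g(\delta\lambda)$, we have

$$\hat\varphi=A^*v,\qquad v=\tilde g(AA^*)y .$$

Conditions (1) and (2) carry over to $(\tilde g,A,y)$, with $a=\alpha/\delta$ in place of $\alpha$. For a vector $x\in\mathcal H$ and an interval $\mathcal I$, write $x_{\mathcal I}=\mathbb 1_{\mathcal I}(AA^*)x$.

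Given $\eta>0$, choose $M\ge1$ so that the event

$$\Omega_n=\{\|G\|\le M,\ \|\xi\|\le M,\ |\chi_n|\ge1/M\}$$

has probability at least $1-\eta$ for large $n$. A statement holds *eventually on $\Omega_n$* if the probability that $\Omega_n$ occurs and the statement fails tends to zero. Constants $C$ may depend on $M$, $L$, $\rho$, and the model, but not on $n$ or on the parameters $R$ and $\vartheta$ below.

We record three bounds valid on $\Omega_n$ for $R\ge1$. Since $I+A_0^*A_0/R\preceq3M^2(I+A^*A/R)$ and inversion reverses the order,

$$\|(I+A^*A/R)^{-1/2}\varphi_1\|\le2MD(R\delta).\tag{A.1}$$

The case $R=1$ shows that, for every fixed $t$,

$$\|(y-\xi)_{[0,t]}\|\le2M\sqrt{t(1+t)}\,D(\delta)\to0.\tag{A.2}$$

Finally, if $0<t\le R$, then $\lambda/(1+\lambda/R)\ge t/2$ for $\lambda\ge t$. Hence

$$\|v_{[t,\infty)}\|\le\sqrt{2/t}\,\|(I+A^*A/R)^{-1/2}\hat\varphi\|\le\sqrt{2/t}\,\{\Delta+2MD(R\delta)\}.\tag{A.3}$$

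The first lemma shows that a fixed share of the noise lies on eigenvalues of order $\delta$.

**Lemma A.1.** *Let Assumptions 2.1 and 2.2 hold. Put $\epsilon=(10M^4)^{-2}$ and $\mathcal I=[\epsilon,1/\epsilon]$. Eventually on $\Omega_n$, $\|\xi_{\mathcal I}\|\ge1/(2M^2)$ and $\|y_{\mathcal I}\|\ge1/(4M^2)$.*

*Proof.* Let $w=(I+A_0A_0^*)^{-1}G\mu$. Then $\|w\|\le M$, $\langle\xi,w\rangle=\chi_n$, and $A_0^*w=m_n$. Since $A\mu=G\mu=w+A_0m_n$,

$$w=A(\mu-m_n)+Gm_n,\qquad A^*w=m_n+G^*w.\tag{A.4}$$

Eventually $\|m_n\|\le\sqrt\epsilon$. The first identity then gives $\|w_{[0,\epsilon)}\|\le3M\sqrt\epsilon$, and the second gives

$$\|w_{[t,\infty)}\|\le2M^2/\sqrt t\qquad\text{for all }t>0.\tag{A.5}$$

Therefore $1/M\le|\langle\xi,w\rangle|\le M\|\xi_{\mathcal I}\|+5M^3\sqrt\epsilon$, which is the first claim. The second follows from (A.2). $\square$

The next lemma plays the role of Bernstein's inequality in the inverse theorems of approximation theory: an accurate estimator must have a small preimage $v$.

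**Lemma A.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) For ordered estimators there is $c>0$ such that, eventually on $\Omega_n$, $\Delta\le c$ implies $\|v\|\le C\{\Delta+D(\delta)\}$.*

*(b) For ridge-type estimators and every sufficiently large fixed $R$, there is $c>0$ such that, eventually on $\Omega_n$, $\Delta\le c$ implies*

$$\delta/\alpha+\|v\|\le C\{\Delta+R^{-1/2}D(R\delta)\}.$$

*Proof.* (a) Let $\gamma=\sup_{\lambda<\epsilon}\tilde g(\lambda)$. By (1), $\tilde g\ge\min\{\gamma,\epsilon\}/L$ on $\mathcal I$. Lemma A.1 and (A.3) with $R=1$ give

$$\frac{\min\{\gamma,\epsilon\}}{4LM^2}\le\|v_{[\epsilon,\infty)}\|\le C\{\Delta+D(\delta)\}.$$

For small $c$ and large $n$ this forces $\gamma<\epsilon$, and so $\gamma\le C\{\Delta+D(\delta)\}$. It remains to note that $\|v_{[0,\epsilon)}\|\le\gamma(\|\varphi_1\|+M)$.

(b) *Step 1: a small error forces $a>R^2$.* Suppose that $a\le R^2$. Put $F=(I+AA^*/(2R^2))^{-1}$, and let $\xi'=\xi_{[0,t]}$ for some $t\ge1/\epsilon$. Since $y-A\hat\varphi=\xi-A(\hat\varphi-\varphi_1)$, conditions (2) and (A.1) give

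$$\|\xi'\|-\sqrt t\,\Delta\le\|y-A\hat\varphi\|\le\|Fy\|\le\|F\xi'\|+\frac{2R^2M}t+4R^2MD(\delta).$$

By Lemma A.1,

$$\|\xi'\|-\|F\xi'\|\ge\frac{\|\xi'\|^2-\|F\xi'\|^2}{2M}\ge\frac{\epsilon}{8M^5(2R^2+\epsilon)}=:\kappa .$$

Fix $t$ so that $2R^2M/t\le\kappa/3$. For large $n$ we obtain $\Delta\ge\kappa/(3\sqrt t)$. Take $c$ below this number.

*Step 2: the error along $\mu$.* Now $a>R^2$, so $0\le1-a\tilde g\le1/R$ on $[0,R]$. By (A.2),

$$\|av_{[0,R)}-\xi_{[0,R)}\|\le M/R+o(1).$$

By (A.4), $G\mu=w+(A-G)m_n$. With (A.5), this gives

$$|\langle\xi_{[0,R)},G\mu\rangle-\chi_n|\le2M^3/\sqrt R+M(\sqrt R+M)\|m_n\| .$$

Hence, for large $R$ and eventually on $\Omega_n$,

$$a|\langle v_{[0,R)},G\mu\rangle|\ge1/(2M),\qquad a\|v_{[0,R)}\|\le2M .$$

On the other hand, $\langle v,G\mu\rangle=\langle\hat\varphi,\mu\rangle=\langle\hat\varphi-\varphi_1,\mu\rangle$. Thus $1/a\le2M(\Delta+M\|v_{[R,\infty)}\|)$. Apply (A.3) with $t=R$. $\square$

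For a positive nondecreasing $\omega$, let $H(t)=\sup_{t'\ge t}b(t')/\omega(t')$. This is finite because $b$ is bounded.

**Lemma A.3.** *Suppose that $\omega(t)/t$ is nonincreasing, $t_n\to0$, and $t_n\le\Lambda t_{n+1}$ with $\Lambda\ge1$. If $b(t_n)/\omega(t_n)\le C'+H(t_n)/(2\Lambda)$ for all $n\ge n_0$, then $b=O(\omega)$.*

*Proof.* For $t\le t_{n_0}$, take the largest $n$ with $t_n\ge t$. Then $t_n\le\Lambda t$, so

$$b(t)/\omega(t)\le\Lambda b(t_n)/\omega(t_n)\le\Lambda C'+H(t)/2 .$$

Since $H$ is nonincreasing, $H(t)\le\max\{H(t_{n_0}),\Lambda C'+H(t)/2\}$. Hence $H$ is bounded. $\square$

Let $B(t)=\|t(tI+T)^{-1}\varphi_1\|$ denote the Tikhonov bias. Integration by parts gives

$$D^2(t)=\int_0^\infty\frac{t\,b^2(\lambda)}{(t+\lambda)^2}\mathrm d\lambda,\qquad B^2(t)=\int_0^\infty\frac{2t^2b^2(\lambda)}{(t+\lambda)^3}\mathrm d\lambda.\tag{A.6}$$

If $b^2(t)=O(t^\beta)$ with $\beta<2$, then, because $2\beta/(\beta+2)<\min\{\beta,1\}$,

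$$B^2(t)=O(t^\beta),\qquad D^2(t)=o\big(t^{2\beta/(\beta+2)}\big).\tag{A.7}$$

*Proof of Theorem 3.1.* Fix a large $R$. Put $t_n=\delta_n$ in the ridge-type case and $t_n=\delta_n/R$ in the ordered case. We claim that, eventually on $\Omega_n$, $\Delta\le c$ implies

$$b(t_n)\le C\{\Delta+R^{-1/2}D(Rt_n)\}.\tag{A.8}$$

Let $x_n=\mathbb 1_{[0,t_n]}(T)\varphi_1/b(t_n)$, with $x_n=0$ if $b(t_n)=0$. Then

$$b(t_n)=\langle\varphi_1,x_n\rangle\le\Delta+\|v\|\,\|Ax_n\| .$$

In the ridge-type case, $\|Ax_n\|\le1+M$ and Lemma A.2(b) applies. In the ordered case, $x_n$ tends weakly to zero, since it lies in the range of $\mathbb 1_{(0,t_n]}(T)$. Assumption 3.1 then gives $\|Ax_n\|\le2R^{-1/2}$ eventually, and Lemma A.2(a) applies. This proves (A.8).

For every $\lambda$ we have $b^2(\lambda)\le H^2(t_n)\omega^2(t_n)\max\{1,(\lambda/t_n)^\rho\}$. Substituting in (A.6) and using $\rho<1$, we turn (A.8) into

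$$b(t_n)\le C\Delta+CR^{-(1-\rho)/2}H(t_n)\omega(t_n).\tag{A.9}$$

For fixed $R$, $\omega(t_n)\asymp\omega(\delta_n)$.

For (i), take $\eta=1/4$. For large $n$, (A.9) and a bound $\Delta\le C'\omega(t_n)$ hold together with positive probability. The resulting inequality for $b(t_n)$ is deterministic. Lemma A.3 applies once $R$ is large.

For (ii), $H$ is bounded and $b(t_n)\asymp\omega(t_n)$. For large $R$, the last term of (A.9) is at most $b(t_n)/2$. Thus $\Delta\ge\min\{c,b(t_n)/(2C)\}$ eventually on $\Omega_n$, and $\eta$ is arbitrary. $\square$

The next lemma is a weighted perturbation bound in the style of Wedin (1972).

**Lemma A.4.** *Let $\tau>0$, $\Pi=\mathbb 1_{[0,\tau]}(T)$, and $\hat\Pi=\mathbb 1_{[0,4\tau]}(\hat T)$. Then $\|\hat T^{1/2}(I-\hat\Pi)\Pi\|\le2\|\hat K-K\|$. The same holds with $K$ and $\hat K$ exchanged.*

*Proof.* Put $E=\hat K-K$, $X=\hat T^{1/2}(I-\hat\Pi)\Pi$, and $N=\hat T^{-1/2}(I-\hat\Pi)$. Then $\|N\|\le(4\tau)^{-1/2}$ and $\|N\hat K^*\|\le1$. Since $\hat T=T+E^*K+\hat K^*E$,

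$$X=N\hat T\Pi=N^2X\,T\Pi+NE^*K\Pi+N\hat K^*E\Pi .$$

Hence $\|X\|\le\|X\|/4+\|E\|/2+\|E\|$. $\square$

*Proof of Theorem 3.2.* Put $\bar\Delta=\Delta+D(\delta)$. We first find $c,C>0$ such that, for any deterministic sequence $\tau\in[\delta,\sqrt\delta]$ and all large $n$, with probability at least $c_0/2$,

$$\bar\Delta\le c\,\delta/\tau\quad\Longrightarrow\quad b(\tau)\le C\bar\Delta\,\{1+\tau b(16\tau)/\delta\}.\tag{A.10}$$

We may assume that $b(\tau)>0$. Take $\Pi$ and $\hat\Pi$ from Lemma A.4, and let $x=\Pi\varphi_1/b(\tau)$. Then $\|Kx\|^4\le\delta$ and $\|Tx\|\le\tau$. Take $\eta=c_0/4$ and work on the intersection of $\Omega_n$ with the event in Assumption 3.2.

Fix one $R$ in Lemma A.2(b). Since $R^{-1/2}D(R\delta)\le D(\delta)$, the premise of (A.10) with small $c$ gives

$$\delta/\alpha\le C\bar\Delta,\qquad 4\tau\le\alpha .$$

On $[0,4\tau]$, condition (2) gives $1/(\alpha g(\lambda))=1+\ell(\lambda)$ with $0\le\ell(\lambda)\le\lambda/\alpha\le1$. Hence $(I+\ell(\hat T))\hat\Pi\hat\varphi=\alpha^{-1}\hat\Pi(\hat T\varphi_1+\hat K^*\hat u)$, or

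$$\hat\Pi\varphi_1=(I+\ell(\hat T))\hat\Pi(\varphi_1-\hat\varphi)+(\hat T/\alpha-\ell(\hat T))\hat\Pi\varphi_1+\alpha^{-1}\hat\Pi\hat K^*\hat u .$$

Taking the inner product with $x$ yields

$$b(\tau)\le2\Delta+\langle(I-\hat\Pi)\varphi_1,x\rangle+\frac{4\tau}\alpha\|\hat\Pi\varphi_1\|+\frac1\alpha\langle\hat u,\hat K\hat\Pi x\rangle .$$

We bound the last three terms in turn. By Lemma A.4, (A.1), and $\tau\ge\delta$,

$$\langle(I-\hat\Pi)\varphi_1,x\rangle\le2M\sqrt\delta\,\|\hat T^{-1/2}(I-\hat\Pi)\varphi_1\|\le CD(\delta).$$

By the exchanged form of Lemma A.4 at level $4\tau$,

$$\|\hat\Pi\varphi_1\|\le b(16\tau)+2M\sqrt\delta\,\|T^{-1/2}\mathbb 1_{(16\tau,\infty)}(T)\varphi_1\|\le b(16\tau)+CD(\delta).$$

Lemma A.4 also gives $\|\hat K\hat\Pi x-Kx\|\le3M\sqrt\delta$, so

$$\langle\hat u,\hat K\hat\Pi x\rangle\le C_0\{\delta+\tau D(\delta)\}+3M^2\delta .$$

Together with $\delta/\alpha\le C\bar\Delta$ and $4\tau\le\alpha$, these bounds prove (A.10).

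Now let $\tau_n=\delta_n^{2/(\beta+2)}$ and $\varepsilon_n=\delta_n/\tau_n=\tau_n^{\beta/2}$. For any fixed $\vartheta\in(0,1]$, we have $\vartheta\tau_n\in[\delta_n,\sqrt{\delta_n}]$ for large $n$.

For (i), apply Theorem 3.1(i) with $\omega(t)=t^{\beta/(\beta+2)}$. With (A.6), it gives $D(\delta_n)=O(\varepsilon_n)$. Hence, for some $C$, $\bar\Delta\le C\varepsilon_n$ with probability above $1-c_0/4$. For small $\vartheta$, (A.10) with $\tau=\vartheta\tau_n$ then yields the deterministic inequality

$$b(\vartheta\tau_n)\le C\varepsilon_n+C\vartheta\,b(16\vartheta\tau_n)$$

for large $n$. Take $\vartheta$ small and apply Lemma A.3 with $\omega(t)=t^{\beta/2}$ and $t_n=\vartheta\tau_n$.

For (ii), we have $b(\tau_n)\asymp b(16\tau_n)\asymp\varepsilon_n$. Whether or not its premise holds, (A.10) with $\tau=\tau_n$ implies $\bar\Delta\ge c'\varepsilon_n$ for some $c'>0$. By (A.7), $D(\delta_n)=o(\varepsilon_n)$. $\square$

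*Proof of Proposition 3.1.* Write $\alpha=\alpha_n$ and $E=\hat K-K$, and put

$$z=(\alpha I+T)^{-1}(K^*\hat u-\alpha\varphi_1),\qquad d=\hat u-Kz=\alpha(\alpha I+KK^*)^{-1}(\hat u+K\varphi_1).$$

Since $K^*d=\alpha(z+\varphi_1)$, the normal equations give

$$(\alpha I+\hat T)(\hat\varphi-\varphi_1-z)=E^*d-\hat K^*Ez .$$

For large $n$ we have $\alpha\ge\delta$, so $\|d\|\le\|\hat u\|+\alpha D(\delta)/\sqrt\delta$. Therefore

$$\Delta\le\|z\|+\frac{\|E\|\|d\|}\alpha+\frac{\|E\|\|z\|}{\sqrt\alpha}=O_P(1)\Big\{\|z\|+\frac\delta\alpha+D(\delta)\Big\}.$$

Each term in braces is $O_P(\alpha^{\beta/2})$ by the hypotheses and (A.7). $\square$

## A.3 Proofs for the Applications

**Lemma A.5.** *Let $S$ be a sum of independent centered variables whose fourth moments sum to at most $\kappa^4$. Then $\Pr(S\le2\kappa)\ge1/16$.*

*Proof.* Let $\sigma^2=\mathbb ES^2$. If $\sigma\le\kappa$, use Chebyshev's inequality. Otherwise $\mathbb ES^4\le4\sigma^4$, so Hölder's inequality gives $\mathbb E|S|\ge\sigma/2$. Then $\sigma/4\le\mathbb ES_-\le\sigma\Pr(S<0)^{1/2}$. $\square$

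*Proof of Corollary 3.1.* (i) Assumption 2.1 follows from the second moments. Assumption 3.1 follows by dominated convergence from $n\mathbb E\|(\hat K-K)x_n\|^2\le\mathbb E[\langle Z,x_n\rangle^2\|W\|^2]$.

By (3) and separability, some unit $\mu\in\mathcal N(K)$ has $\Pr(V\langle Z,\mu\rangle W^0\ne0)>0$. Both $VW$ and $\langle Z,\mu\rangle W$ are centered, so $\sqrt n(\hat u,\hat K\mu)$ converges weakly to a centered Gaussian pair $(\zeta,\zeta')$.

The contractions $\sqrt\delta(\delta I+T)^{-1}K^*$ converge strongly to zero, which gives Assumption 2.2(i). The contractions $\delta(\delta I+KK^*)^{-1}$ converge strongly to the projection $Q$ on $\mathcal N(K^*)$. Hence $\chi_n$ converges in distribution to $\chi=\langle Q\zeta,Q\zeta'\rangle$.

It remains to show that $\chi\ne0$ almost surely. Wick's formula writes $\mathbb E\chi^2$ as a sum of three terms. All are nonnegative, because the cross-covariance $\mathbb E[V\langle Z,\mu\rangle W^0\otimes W^0]$ is self-adjoint. Keeping one of them,

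$$\mathbb E\chi^2\ge\mathbb E\big[V_1^2\langle Z_2,\mu\rangle^2\langle W^0_1,W^0_2\rangle^2\big]>0 .$$

The last inequality holds because, with positive probability, both observations have $V\langle Z,\mu\rangle\neq0$ and have $W^0$ in one small ball away from zero.

The quadratic form defining $\chi$ is therefore nonzero at some finite combination of the Karhunen–Loève directions of $(\zeta,\zeta')$. Rotate the underlying standard normal coordinates so that this combination is the first direction. Given the other coordinates, $\chi$ is a polynomial of degree two in one normal variable. Thus $\Pr(\chi=0)=0$.

(ii) The variable $\langle\hat u,Kx\rangle$ is the sum of the centered terms $V_i\langle W_i,Kx\rangle/n$. Their fourth moments sum to at most $Cn^{-3}\|Kx\|^4\le Cn^{-4}$. Lemma A.5 gives Assumption 3.2.

(iii) Necessity is Theorem 3.2(i). For sufficiency, take $\alpha=n^{-2/(\beta+2)}$. Then

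$$\mathbb E\|(\alpha I+T)^{-1}K^*\hat u\|^2\le\frac Cn\sup_{\lambda\ge0}\frac{\lambda^{1+\beta/2}}{(\alpha+\lambda)^2}\le\frac{C\alpha^{\beta/2-1}}n=C\alpha^\beta,$$

and Proposition 3.1 applies. $\square$

For the kernel estimator, BF's Hilbert–Schmidt bound $1/(nh^{p+q})$ is too large for Assumption 2.1. The operator norm is smaller.

**Lemma A.6.** *Under Assumption 3.3, $\mathbb E\|\hat K-\mathbb E\hat K\|\le C(nh^q)^{-1/2}$.*

*Proof.* By symmetrization, it suffices to show that $\mathbb E\|\sum_i\gamma_i\kappa_i^w\otimes\kappa^z_i\|\le C(nh^{-q})^{1/2}$ for independent standard normal $\gamma_i$.

Partition $\mathbf R^{p+q}$ into cubes of side $2h$, and color them by the parities of their integer coordinates. Let $X$ be the part of the sum with one of the $2^{p+q}$ colors. Within this color, $|\langle\kappa^w_i,\kappa^w_j\rangle|\le Ch^{-q}$, and the inner product vanishes unless $W_i$ and $W_j$ share a cell. The same holds for $\kappa^z$ with $h^{-p}$.

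Let $\Gamma$ be the matrix whose $(u,u')$ entry is the sum of $\gamma_i$ over observations of this color with $W_i$ in cell $u$ and $Z_i$ in cell $u'$. Given the data, its entries are independent centered normal variables whose variances are the cell counts $n_{uu'}$. All mixed moments of the $\gamma_i$ are nonnegative, so expanding the trace gives

$$\mathbb E_\gamma\operatorname{tr}(XX^*)^l\le(Ch^{-p-q})^l\,\mathbb E_\gamma\operatorname{tr}(\Gamma\Gamma^*)^l\le n(Ch^{-p-q})^l\,\mathbb E_\gamma\|\Gamma\|^{2l}.$$

By Bandeira and van Handel (2016, Theorem 3.1), such a $d_1\times d_2$ Gaussian matrix satisfies

$$(\mathbb E_\gamma\|\Gamma\|)^2\le C\Big\{\max_u\sum_{u'}n_{uu'}+\max_{u'}\sum_un_{uu'}+\log(d_1+d_2)\max_{u,u'} n_{uu'}\Big\}.$$

Gaussian concentration gives $(\mathbb E_\gamma\|\Gamma\|^{2l})^{1/(2l)}\le\mathbb E_\gamma\|\Gamma\|+C(l\max n_{uu'})^{1/2}$. Take $l=\lceil\log n\rceil$.

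There are polynomially many cells, $f$ is bounded, and $p\le q$. Binomial tail bounds show that the largest row or column sum has mean at most $C(nh^p+\log n)$, and the largest count has mean at most $C(nh^{p+q}+\log n)$. Hence

$$(\mathbb E\|X\|)^2\le Ch^{-p-q}\{nh^p+nh^{p+q}\log n+\log^2n\}\le Cnh^{-q}.\qquad\square$$

*Proof of Corollary 3.2.* Let $S_z$ and $S_w$ be the kernel smoothing operators on the two unit cubes. They are self-adjoint and uniformly bounded on $L_2$ and $L_4$. Normalize $\|\mu\|=1$, and put $V=Y-\varphi_1(Z)$ and $V_h=Y-(S_z\varphi_1)(Z)$. Then

$$\hat u=\frac1n\sum_iV_{h,i}\kappa^w_i,\qquad\hat K\mu=\frac1n\sum_i(S_z\mu)(Z_i)\kappa^w_i .$$

*Step 1: means.* We have $\mathbb E\hat K=S_wKS_z$ and $\mathbb E\hat u=S_wK(I-S_z)\varphi_1$. The smoothness of $f$ gives

$$\|K(I-S_z)\|+\|(I-S_w)K\|\le Ch^s\le C\sqrt\delta .$$

The bounded family $h^{-s}K(I-S_z)$ tends to zero on smooth functions supported in the open cube, because the kernel has order greater than $s$. It therefore tends to zero strongly. Thus $\mathbb E\hat u$ and $\mathbb E\hat K\mu=-S_wK(I-S_z)\mu$ are $o(\sqrt\delta)$.

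The display also gives $\|(I+T/\delta)^{1/2}(I-S_z)\|\le C$, and hence

$$\|K^*\mathbb E\hat u-T(I-S_z)\varphi_1\|\le C\delta,\qquad\|(I-S_z)\varphi_1\|\le CD(\delta).\tag{A.11}$$

*Step 2: variances.* For every $\psi\ge0$,

$$\mathbb E\big[\{V_h^2+V_h^4+(S_z\mu)^2(Z)\}\psi(W)\big]\le C\int\psi .\tag{A.12}$$

So the covariance operators of $\hat u$ and $\hat K\mu$ have norm at most $C/n$ and trace at most $C\delta$. With Step 1 and Lemma A.6, this gives Assumption 2.1.

Approximating $f$ by piecewise polynomials in $z$ gives operators of rank $O(k)$ within Hilbert–Schmidt distance $Ck^{-s/p}$ of $K$. Hence, for $t\le1$,

$$N(t):=\operatorname{tr}\{T(tI+T)^{-1}\}\le C\min_{k\ge1}\{k+k^{-2s/p}/t\}\le Ct^{-p/(2s+p)} .$$

Since $h^{2s}\le C\delta$ and $p\le q$, it follows that $N(\delta)/n=o(\delta)$.

*Step 3: Assumption 2.2.* Let $P=KK^*(\delta I+KK^*)^{-1}$. Steps 1 and 2 give $\|P^{1/2}\hat K\mu\|^2=o_P(\delta)$. This implies part (i), and it shows that $\chi_n=\langle\hat u,\hat K\mu\rangle/\delta+o_P(1)$.

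Let $X_i$ and $X_i'$ be the centered versions of $V_{h,i}\kappa_i^w$ and $(S_z\mu)(Z_i)\kappa^w_i$. By Step 1,

$$\chi_n=\frac{h^q}n\sum_{i,j}\langle X_i,X_j'\rangle+o_P(1).$$

The off-diagonal part has mean zero and variance at most $2h^{2q}\mathbb E\langle X_1,X'_2\rangle^2\le Ch^q$. For the diagonal part, $S_z\to I$ strongly and $h^q\|\kappa^w_1\|^2\to\int k_w^2$ boundedly and almost surely. Hence $h^q\langle X_1,X_1'\rangle\to V_1\mu(Z_1)\int k_w^2$ in $L_1$. So $\chi_n$ converges in probability to $\mathbb E[V\mu(Z)]\int k_w^2\ne0$.

*Step 4: Assumption 3.2.* By (A.11), $\mathbb E\langle\hat u,Kx\rangle\le C\{\delta+D(\delta)\|Tx\|\}$. By (A.12) and $\|S_wKx\|_\infty^2\le Ch^{-q}\|Kx\|^2$, the fourth moments of the centered summands of $\langle\hat u,Kx\rangle$ add up to at most

$$Cn^{-3}\int(S_wKx)^4\le Cn^{-3}h^{-q}\|Kx\|^4\le Cn^{-2}\delta^2\le C\delta^4 .$$

Lemma A.5 completes the proof of (i).

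*Step 5: the upper bound.* By (A.11) and Step 2,

$$\mathbb E\|(\alpha I+T)^{-1}K^*\hat u\|^2\le C\Big\{\frac{N(\alpha)}{n\alpha}+D^2(\delta)+\frac{\delta^2}{\alpha^2}\Big\}.$$

Take $\alpha=\max\{\delta^{2/(\beta+2)},n^{-1/(\beta+1+p/(2s+p))}\}$. By (A.7), the right side is $O(\alpha^\beta)$, and Proposition 3.1 gives (ii). $\square$

*Proof of Theorem 4.1.* In the first row $b^2(t)\asymp t^\beta$, and in the second $b^2(t)\asymp\log^{-\beta}(1/t)$. If $\theta=0$, the event in (3) occurs whenever $J=0$. The lower bounds therefore follow from Corollary 3.1.

For the upper bounds, let $g$ be the Tikhonov or cut-off filter with parameter $\alpha$, and put $F(\lambda)=\lambda g(\lambda)$. Then $0\le F\le\min\{1,\lambda/\alpha\}$ and $1-F\le2\alpha/(\alpha+\lambda)$.

The operator $\hat T$ is diagonal. For $j\ge1$, its eigenvalue is $\hat\lambda_j=4^{-j}(\hat p_j/p_j)^2$, where $\hat p_j$ is the sample frequency of stratum $j$. Moreover,

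$$\langle\hat\varphi-\varphi,e_j\rangle=\{F(\hat\lambda_j)-1\}c_j+F(\hat\lambda_j)\bar U_j,$$

where $\bar U_j$ is the mean of $XU$ in stratum $j$, or zero if the stratum is empty.

Let $m\ge\log_2n$ be an integer with $m^3/n\to0$, and let $\alpha\ge2^{-m}$. By Chebyshev's inequality, $\hat p_j\ge p_j/2$ for all $j\le m$ with probability $1-O(m^3/n)$. On this event, the squares of the first terms sum to at most $64B^2(\alpha)$; for $j>m$ this uses $4^{-j}\le\alpha$. For the second terms, $\sum_{j\le m}\bar U_j^2=O_P(m^3/n)$ and $\sum_{j>m}(\hat\lambda_j/\alpha)^2\le Cm^84^{-m}\le C/n$. Hence, with probability tending to one and uniformly in $\alpha\ge2^{-m}$,

$$\|\hat\varphi-\varphi\|^2\le CB^2(\alpha)+O_P(m^3/n)+\big\{g(\|\hat Ke_0\|^2)\langle\hat Ke_0,\hat u\rangle\big\}^2.\tag{A.13}$$

In the first row, $B^2(\alpha)=O(\alpha^\beta)$. In the second, $B^2(\alpha)\le b^2(\sqrt\alpha)+\alpha\|\varphi\|^2=O(\log^{-\beta}(1/\alpha))$.

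Suppose that $\theta=0$, and take $m=\lceil\log_2n\rceil$. For Tikhonov, the last term of (A.13) is $O_P((n\alpha)^{-2})$, and $\alpha=n^{-2/(\beta+2)}$ gives the ridge-type column. For spectral cut-off with $\alpha=n^{-1}+\|\hat Ke_0\|^2=O_P(1/n)$, the last term vanishes, which gives the ordered column.

Suppose that $\theta\ne0$. The last term is at most $\|\hat u\|^2/\|\hat Ke_0\|^2=O_P(1/n)$ for every $\alpha$. Take $\alpha=2^{-m}$, with $m=\lceil\beta^{-1}\log_2n\rceil$ in the first row and $m=\lceil n^{1/(\beta+3)}\rceil$ in the second. This gives the last column. $\square$
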